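\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries LINEAR PROGRAMMING FOR FRONTIER ESTIMATION:\\[8pt]
A SHORT PROOF OF THE $L_1$ RATE}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\

\noindent We give a short proof of the almost sure $L_1$ rate stated by
Bouchard, Girard, Iouditski and Nazin for their linear programming estimate of a
frontier. One sample point close to the frontier is selected in each vertical
slice of the support. A single quadrature inequality for these points then
controls the estimate from above and from below. Neither duality nor Bernstein's
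inequality is needed, and the proof covers the ends of the interval, where the
original argument has a gap. For kernels of bounded variation, the same proof
gives the rate $(\log N/N)^{1/3}$, for which these authors introduced a modified
program. We also show that the modified program may have no admissible point,
and we prove its rate whenever it has one.

\section{Introduction}

Suppose that $N$ points are drawn uniformly from
\begin{equation}\label{defS}
S\triangleq\{(x,y):\ 0\leq x\leq 1,\ 0\leq y\leq f(x)\},
\end{equation}
and that the frontier $f$ has to be recovered from them.
{\sc Geffroy}~\cite{Geffroy} cut $S$ into vertical slices and kept the highest
point of each. Kernel smoothings of these maxima were studied by {\sc Girard} \&
{\sc Jacob}~\cite{GirJac} and by {\sc Girard} \& {\sc Menneteau}~\cite{GirMen}.
For the minimax theory, see {\sc Korostelev} \& {\sc Tsybakov}~\cite{KorTsy}.\\

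\noindent {\sc Bouchard} {\it et al}~\cite{BGIN} dispensed with the slices.
Among the nonnegative combinations of kernels centred at the observations, they
choose one of least integral lying above the data. Their main theorem bounds its
$L_1$ error, almost surely, by a multiple of $\max\{h,\sqrt{\log N/(Nh^2)}\}$,
where $h$ is the bandwidth. Faster rates were later reached by {\sc Girard}
{\it et al}~\cite{GIN} and, for periodic frontiers, by {\sc Nazin} \&
{\sc Girard}~\cite{NG}, with altered kernels and additional constraints.\\

\noindent Here the theorem of~\cite{BGIN} is proved again, for the original
estimate and under the original assumptions. The slices come back, but only in
the proof. With probability one, each of them eventually contains an observation
close to the frontier, and this is all the probability that the theorem
requires. Used as kernel centres, these observations give an admissible function
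whose integral barely exceeds that of $f$. Used as constraints, they keep every
admissible function from falling far below $f$.

Section~\ref{definition} recalls the estimate and compares our argument with the
earlier ones. The results are stated in Section~\ref{secmain} and proved in
Section~\ref{proofs}. The proof of the main theorem is entirely contained in
Subsections~\ref{slices}--\ref{PrTh1}.

\section{Boundary estimates}\label{definition}

\subsection{A linear programming problem}

Let $(X_i,Y_i)_{i\geq1}$ be independent and uniform on $S$, and let
$C_f\triangleq\int_0^1f(u)\,du$ be the area of $S$. Given a kernel $K$ and a
non-random bandwidth $h=h(N)>0$, put $K_h(t)\triangleq h^{-1}K(t/h)$ and
$$
f_\alpha(x)\triangleq\sum_{i=1}^N\alpha_iK_h(x-X_i),\qquad
\one^T\alpha=\sum_{i=1}^N\alpha_i,\qquad \alpha\in\R^N.
$$
The estimate of~\cite{BGIN} is $\widehat f_N\triangleq f_\alpha$, where $\alpha$
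is any solution of
\begin{eqnarray}
J_P^*&\triangleq&\min_\alpha\one^T\alpha\label{goal}\\
\mbox{subject to}&&f_\alpha(X_i)\geq Y_i,\quad\alpha_i\geq0,\qquad
i=1,\dots,N.\label{constr}
\end{eqnarray}
A vector satisfying (\ref{constr}) is called admissible. By compactness, a
solution exists as soon as an admissible vector does.

\subsection{Comparison with other proofs}

Our numbering and comments refer to the arXiv versions of
\cite{BGIN,GIN,NG}.\\

\noindent In~\cite{BGIN}, the value $J_P^*$ is bounded by passing to the dual
program, relaxing it, and applying Bernstein's inequality to each of the $N$
sums $\sum_iK_h(X_i-X_j)$. The lower bound on $\widehat f_N$ rests on a second
probabilistic estimate and on a Lipschitz constant for $\widehat f_N$. The first
part uses the relation
$$
\int_0^1K_h(u-x)f(u)\,du=f(x)+O(h)
$$
at every $x=X_j$, see \cite[(36)--(37)]{BGIN}. This relation fails near the
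ends of $[0,1]$: when $x=o(h)$, the left hand side tends to $f(0)/2$.
Lemma~\ref{edge} below closes this gap.\\

\noindent The closest precedent for our upper bound is \cite[Lemma~3]{GIN}; see
also \cite[Lemma~5]{NG}. There, an admissible vector is built by integrating
$f$, slightly raised, over the gaps between consecutive observations. The
verification uses a lemma on maximal spacings and the error formula of the
trapezoidal rule. It concerns a compactly supported $C^3$ kernel, renormalized
at the boundary, and thus does not apply to (\ref{goal})--(\ref{constr}).\\

\noindent We borrow from~\cite{GIN} the idea of taking integrals over cells as
coefficients. From~\cite{BGIN} we keep the use of observations near the frontier
and the splitting of the $L_1$ norm in Subsection~\ref{PrTh1}. The
simplification comes from letting the same observations and the same inequality
(\ref{key}) serve for both bounds. The dual program, the concentration lemma and
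the spacings lemma are then no longer needed.

\section{Main results}\label{secmain}

We work under the hypotheses of~\cite{BGIN}. The frontier satisfies
\begin{itemize}
\item[A1.] $0<f_{\min}\leq f(x)\leq f_{\max}<\infty$ on $[0,1]$,
\item[A2.] $|f(x)-f(y)|\leq L_f|x-y|$ on $[0,1]$,
\end{itemize}
and the kernel satisfies
\begin{itemize}
\item[B1.] $K(t)=K(-t)\geq0$,
\item[B2.] $\int_\R K(t)\,dt=1$,
\item[B3.] $|K(s)-K(t)|\leq L_K|s-t|$,
\item[B4.] $\int_\R K^2(t)\,dt<\infty$ and $\int_\R t^2K(t)\,dt<\infty$.
\end{itemize}
From B4 we only use that $m\triangleq\int_\R|t|K(t)\,dt$ is finite. The norm
$\|\cdot\|_1$ is that of $L_1[0,1]$. The first statement is
\cite[Theorem~1]{BGIN}, with a non-random constant.

\begin{Theo}\label{Th1}
Assume A and B, and suppose that $h\to0$ and $\log N/(Nh^2)\to0$. Almost surely,
program (\ref{goal})--(\ref{constr}) is solvable for all large $N$, and
$$
\limsup_{N\to\infty}\,\varepsilon_1^{-1}(N)\,\|\widehat f_N-f\|_1\leq C,\qquad
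\varepsilon_1(N)\triangleq\max\left\{h,\sqrt{\log N/(Nh^2)}\right\},
$$
where $C<\infty$ depends only on $f$ and $K$.
\end{Theo}

\begin{Coro}
For $h\asymp(\log N/N)^{1/4}$, one has
$\|\widehat f_N-f\|_1=O((\log N/N)^{1/4})$ a.s.
\end{Coro}

\noindent For the usual kernels the same proof gives more.

\begin{Theo}\label{Th2}
Assume A and B, and suppose that $K$ has finite total variation $V_K$. If
$h\to0$ and $\log N/(Nh)\to0$, then the conclusion of Theorem~\ref{Th1} holds
with $\varepsilon_1$ replaced by
$$
\varepsilon_2(N)\triangleq\max\left\{h,\sqrt{\log N/(Nh)}\right\}.
$$
\end{Theo}

\begin{Coro}
For such kernels and $h\asymp(\log N/N)^{1/3}$, one has
$\|\widehat f_N-f\|_1=O((\log N/N)^{1/3})$ a.s.
\end{Coro}

\noindent{\bf Remark.} Under B, the variation is finite if $K$ is unimodal, if
it has compact support, or if $|K'|\leq\mu K$ for a constant $\mu$. The last
condition appears in a note in \cite[Subsection~5.6]{BGIN}.\\

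\noindent To reach the rate $\varepsilon_2$, the authors of~\cite{BGIN} add to
(\ref{goal})--(\ref{constr}) the constraints
\begin{equation}\label{cap}
\alpha_i\leq C_\alpha/N,\qquad i=1,\dots,N.
\end{equation}
Theorem~\ref{Th2} shows that this is unnecessary. For completeness we also treat
the resulting estimate $\tilde f_N$.

\begin{Theo}\label{Th3}
Assume A and B, with $K(t)=0$ for $|t|\geq1$. Suppose that $h\to0$,
$\log N/(Nh)\to0$ and $C_\alpha>C_f$. Almost surely, for all large $N$:
\begin{itemize}
\item[(i)] program (\ref{goal})--(\ref{cap}) is solvable if $C_\alpha>2C_f$,
and has no admissible vector if $C_\alpha<2C_f$;
\item[(ii)] whenever it is solvable,
$\|\tilde f_N-f\|_1\leq C\varepsilon_2(N)$, where $C<\infty$ depends only on
$f$, $K$ and $C_\alpha$.
\end{itemize}
\end{Theo}

\noindent{\bf Remark.} Theorem~2 of~\cite{BGIN} asserts this rate as soon as
$C_\alpha>f_{\max}$. It cannot hold as stated: for $f\equiv1$, $f_{\max}=5/4$
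and $C_\alpha=3/2$, part (i) shows that $\tilde f_N$ eventually does not exist.
Part (ii) proves the assertion whenever the estimate exists.

\section{Proofs}\label{proofs}

The constants in $O(\cdot)$ are non-random and depend only on $f$ and $K$ (and
on $C_\alpha$ in Subsection~\ref{PrTh3}). We write
$d(x)\triangleq\min\{x,1-x\}$ and $v_+\triangleq\max\{v,0\}$.

\subsection{One point in each slice}\label{slices}

Set
$$
k\triangleq\left\lceil\frac1h\sqrt{\frac N{\log N}}\;\right\rceil,\qquad
\eta\triangleq\frac{3C_f\,k\log N}{N},\qquad
\rho\triangleq\frac{L_K}{kh^2}.
$$
Under the assumptions of Theorem~\ref{Th1},
\begin{equation}\label{orders}
h+1/k+\eta+\rho=O(\varepsilon_1(N))\to0.
\end{equation}
In particular $\eta\leq f_{\min}$ and $k\leq N$ for large $N$. Partition $[0,1]$
into intervals $I_1,\dots,I_k$ of length $1/k$, numbered from left to right.
Each strip $\{(x,y):x\in I_r,\ f(x)-\eta\leq y\leq f(x)\}$ lies in $S$ and has
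area $\eta/k$. The probability that one of these strips contains none of the $N$
observations is therefore at most
$$
k\left(1-\frac{\eta}{kC_f}\right)^N\leq kN^{-3}\leq N^{-2}.
$$
By the Borel--Cantelli lemma, almost surely for all large $N$ there are indices
$i_1,\dots,i_k\leq N$ such that
\begin{equation}\label{points}
X_{i_r}\in I_r,\qquad Y_{i_r}\geq f(X_{i_r})-\eta,\qquad r=1,\dots,k.
\end{equation}
We fix such an outcome and take $N$ large. The rest of the proof is
deterministic. Define $\xi(u)\triangleq X_{i_r}$ for $u\in I_r$. Since
$|\xi(u)-u|\leq1/k$, assumption B3 gives
\begin{equation}\label{key}
\int_0^1\left|K_h(x-\xi(u))-K_h(x-u)\right|du\leq\rho\qquad\forall\,x\in\R.
\end{equation}

\subsection{Upper bound for $\widehat f_N$}

Smoothing $f$ loses mass across the ends of $[0,1]$. We first show that this
loss can be made up at a cost $O(h)$.

\begin{lemma}\label{edge}
If $4mh\leq1$, there is a function $g:[0,1]\to[0,5f_{\max}]$ such that
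$\int_0^1g(u)\,du\leq C_f+24mf_{\max}h$ and
$$
\int_0^1K_h(x-u)g(u)\,du\geq f(x)-L_fmh\qquad\forall\,x\in[0,1].
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{edge}.}
The tail $q(s)\triangleq\int_{|t|>s}K_h(t)\,dt$ is nonincreasing, equals $1$ for
$s\leq0$, and satisfies $\int_0^\infty q(s)\,ds=mh$. With $b\triangleq2mh$,
Markov's inequality gives $q(b)\leq1/2$. Take
$$
g\triangleq f+4f_{\max}\,\varphi,\qquad\varphi(u)\triangleq q(d(u)-b).
$$
The two bounds on the size of $g$ follow from $0\leq\varphi\leq1$ and
$\int_0^1\varphi(u)\,du\leq2(b+mh)=6mh$.

Let $x\in[0,1]$. The kernel $K_h(x-\cdot)$ has mass at most $q(d(x))$ outside
$[0,1]$, so by A2
$$
\int_0^1K_h(x-u)f(u)\,du\geq f(x)-L_fmh-f_{\max}\,q(d(x)).
$$
As $b\leq1/2$, one of the intervals $[x-b,x]$, $[x,x+b]$ lies in $[0,1]$. By
symmetry, $K_h(x-\cdot)$ has mass $(1-q(b))/2\geq1/4$ on it. On this interval
$d(u)-b\leq d(x)$, hence $\varphi(u)\geq q(d(x))$. Thus
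$$
4f_{\max}\int_0^1K_h(x-u)\varphi(u)\,du\geq f_{\max}\,q(d(x)),
$$
and it remains to add the last two displays.
\CQFD

\begin{lemma}\label{upper}
Program (\ref{goal})--(\ref{constr}) is solvable, and
$J_P^*\leq C_f+O(h+\rho)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{upper}.}
Let $\beta_{i_r}\triangleq\int_{I_r}g(u)\,du$ for $r=1,\dots,k$, the other
coordinates of $\beta\in\R^N$ being zero, and let
\begin{equation}\label{theta}
\theta\triangleq(L_fmh+5f_{\max}\rho)/f_{\min},
\end{equation}
which tends to zero. By (\ref{key}) and Lemma~\ref{edge}, for all $x\in[0,1]$,
$$
f_\beta(x)=\int_0^1K_h(x-\xi(u))g(u)\,du
\geq f(x)-L_fmh-5f_{\max}\rho\geq(1-\theta)f(x).
$$
Since $f(X_i)\geq Y_i$, the vector $\beta/(1-\theta)$ is admissible. Its
coordinates add up to $(1-\theta)^{-1}\int_0^1g(u)\,du\leq C_f+O(h+\rho)$.
\CQFD

\subsection{Lower bound for $\widehat f_N$}

\begin{lemma}\label{lower}
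Every admissible vector $\alpha$ satisfies
$$
\int_0^1(f(u)-f_\alpha(u))_+\,du\leq L_f/k+\eta+\rho\,\one^T\alpha.
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lower}.}
For $u\in I_r$, relations A2, (\ref{points}) and (\ref{constr}) give
$f(u)-L_f/k-\eta\leq Y_{i_r}\leq f_\alpha(\xi(u))$. As $K$ is even,
$$
(f(u)-f_\alpha(u))_+\leq L_f/k+\eta
+\sum_{i=1}^N\alpha_i\left|K_h(X_i-\xi(u))-K_h(X_i-u)\right|.
$$
Integrate over $u$ and apply (\ref{key}) with $x=X_i$.
\CQFD

\subsection{Proof of Theorem \ref{Th1}}\label{PrTh1}

Let $\alpha$ be admissible. From $|v|=v+2(-v)_+$, the bound
$\int_0^1f_\alpha(u)\,du\leq\one^T\alpha$ and Lemma~\ref{lower}, we get
\begin{equation}\label{L1}
\|f_\alpha-f\|_1\leq\one^T\alpha-C_f
+2\left(L_f/k+\eta+\rho\,\one^T\alpha\right).
\end{equation}
If $\alpha$ is a solution, Lemma~\ref{upper} bounds the right hand side by
$O(h+1/k+\eta+\rho)$, and (\ref{orders}) concludes the proof.
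\CQFD

\subsection{Proof of Theorem \ref{Th2}}\label{PrTh2}

Keep the formula for $\eta$, but take
$$
k\triangleq\left\lceil\sqrt{\frac N{h\log N}}\;\right\rceil,\qquad
\rho\triangleq\frac{V_K}{kh}.
$$
Then (\ref{orders}) holds with $\varepsilon_2$ in place of $\varepsilon_1$. The
function $K_h(x-\cdot)$ has total variation $V_K/h$. Hence, as in the classical
error bound for Riemann sums,
\begin{equation}\label{osc}
\frac1k\sum_{r=1}^k\,\sup_{u,v\in I_r}|K_h(x-v)-K_h(x-u)|\leq\rho
\qquad\forall\,x\in\R,
\end{equation}
which implies (\ref{key}). The values of $k$ and $\rho$ entered
Subsections~\ref{slices}--\ref{PrTh1} only through (\ref{orders}) and
(\ref{key}), so the same proof applies.
\CQFD

\subsection{Proof of Theorem \ref{Th3}}\label{PrTh3}

\noindent 1. Here $V_K\leq2L_K$. We take $k$, $\eta$, $\rho$ as in
Subsection~\ref{PrTh2} and $\theta$ as in (\ref{theta}). Note that
$kh\to\infty$. Let $n_r$ be the number of indices $i\leq N$ with $X_i\in I_r$.
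Besides (\ref{points}), we may assume the conclusion of Lemma~\ref{counts} in
the Appendix. Put
$$
w_i\triangleq\frac1{n_r}\int_{I_r}f(u)\,du\qquad\mbox{if }X_i\in I_r.
$$
Then $\one^Tw=C_f$, and $Nw_i\to C_f$ uniformly in $i$. By (\ref{osc}),
$f_w(x)$ differs from $\int_0^1K_h(x-u)f(u)\,du$ by at most $f_{\max}\rho$. With
$\kappa(x)\triangleq\int_0^1K_h(x-u)\,du$, assumption A2 then gives
\begin{equation}\label{fw}
|f_w(x)-\kappa(x)f(x)|\leq L_fmh+f_{\max}\rho\leq\theta f(x)
\qquad\forall\,x\in[0,1].
\end{equation}
For $h\leq1/2$, we have $\kappa\geq1/2$ on $[0,1]$ and $\kappa=1$ on $[h,1-h]$.
Moreover, $\kappa(x)\to1/2$ if $x=o(h)$.

\medskip\noindent 2. Since $K\geq0$, the program is solvable if and only if
$\bar\alpha\triangleq(C_\alpha/N)\one$ satisfies (\ref{constr}). By step~1,
uniformly on $[0,1]$,
$$
f_{\bar\alpha}(x)=(C_\alpha/C_f)\,\kappa(x)f(x)+o(1).
$$
If $C_\alpha>2C_f$, this eventually exceeds $f$ on $[0,1]$. If $C_\alpha<2C_f$,
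consider the point $X_{i_1}\leq1/k=o(h)$ given by (\ref{points}). We have
$f_{\bar\alpha}(X_{i_1})\to C_\alpha f(0)/(2C_f)<f(0)$, whereas
$Y_{i_1}\to f(0)$, so the constraint at this point eventually fails. This proves
(i).

\medskip\noindent 3. Suppose that the program is solvable, and define
$$
\alpha_i\triangleq C_\alpha/N\quad\mbox{if }d(X_i)\leq2h,\qquad
\alpha_i\triangleq w_i/(1-\theta)\quad\mbox{otherwise}.
$$
Because $C_\alpha>C_f$, we have $w_i/(1-\theta)\leq\alpha_i\leq C_\alpha/N$ for
all $i$ when $N$ is large. If $d(X_j)\geq h$, then
$f_\alpha(X_j)\geq f(X_j)\geq Y_j$ by (\ref{fw}). If $d(X_j)<h$, only the points
with $d(X_i)\leq2h$ contribute to $f_\alpha(X_j)$, so
$f_\alpha(X_j)=f_{\bar\alpha}(X_j)\geq Y_j$. Thus $\alpha$ satisfies
(\ref{constr}) and (\ref{cap}).

The points with $d(X_i)\leq2h$ lie in $O(kh)$ intervals $I_r$, each containing
$O(N/k)$ points. Consequently,
$$
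\one^T\alpha\leq C_f/(1-\theta)+O(h)=C_f+O(h+\rho).
$$
Any solution of (\ref{goal})--(\ref{cap}) obeys the same bound, and (\ref{L1})
yields (ii).
\CQFD

\section{Appendix}

The following lemma is used only for Theorem~\ref{Th3}.

\begin{lemma}\label{counts}
In the setting of Subsection~\ref{PrTh3}, let
$p_r\triangleq C_f^{-1}\int_{I_r}f(u)\,du$. Then, almost surely,
$\max_{r\leq k}|n_r/(Np_r)-1|\to0$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{counts}.}
Chernoff's bound states that a binomial variable $B$ with mean $\mu$ satisfies
$P\{|B-\mu|\geq\gamma\mu\}\leq2e^{-\gamma^2\mu/3}$ for $0<\gamma\leq1$ (see
{\sc Janson} {\it et al}~\cite{JLR}, Corollary~2.3). The variable $n_r$ is
binomial with mean $Np_r\geq Nf_{\min}/(kC_f)=3f_{\min}\eta^{-1}\log N$.
Therefore
$$
P\left\{\max_{r\leq k}\left|\frac{n_r}{Np_r}-1\right|\geq\gamma\right\}
\leq2k\,N^{-\gamma^2f_{\min}/\eta}.
$$
As $\eta\to0$ and $k\leq N$ for large $N$, the right hand side is summable for
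each fixed $\gamma$, and the Borel--Cantelli lemma applies.
\CQFD

\end{document}
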